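# Stalling of a Hybrid CG-Like Projection Algorithm near a Regular Solution: A Threshold in the Fletcher–Reeves Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the hybrid conjugate gradient projection algorithm of Muangchoo and Phiangsungnoen depends on its line search constant $\sigma$ and on its four weights. We work near an interior solution where the operator is $C^2$ and the Jacobian has positive definite symmetric part. We assume that the trial step sizes are nonresonant and that the Fletcher–Reeves term is damped and is present whenever the Polak–Ribière–Polyak term is. An explicit index $\Lambda$, defined on a compact set of directions, separates three regimes as $\sigma\to0$. If $\Lambda>1$ everywhere, convergence is linear uniformly in $\sigma\in[0,1]$. If $\Lambda$ is somewhere below $1$ but never zero, halving the error takes $\Theta(\log(1/\sigma))$ iterations in the worst case. If $\Lambda$ has a zero, the worst case is at least of order $\sigma^{-1/2}$. For symmetric Jacobians the third regime is impossible, and the threshold between the first two has a closed form. It involves the Fletcher–Reeves weight but not the Polak–Ribière–Polyak weight.

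*Key words and phrases.* Monotone equations, conjugate gradient, hyperplane projection, line search, iteration complexity.

## 1. Introduction

Let $H:\mathbf R^n\to\mathbf R^n$ be monotone and Lipschitz continuous, and let $\mathcal A\subseteq\mathbf R^n$ be closed and convex. We consider the equation

$$H(y)=0,\qquad y\in\mathcal A. \tag{1.1}$$

Derivative-free methods for (1.1) commonly use the hyperplane projection technique of Solodov and Svaiter [9]. Given an iterate $y_k$ and a direction $d_k$, they reduce a step size $\alpha$ until

$$-H(y_k+\alpha d_k)^Td_k\ge\sigma\alpha\|d_k\|^2, \tag{1.2}$$

as in Zhang and Zhou [11]. The trial point then defines a hyperplane separating $y_k$ from the solutions. We call the left side of (1.2) the *margin*.

Muangchoo and Phiangsungnoen [4] proposed such a method, HYBRIDSCG. Its four weights mix the Polak–Ribière–Polyak (PRP), Liu–Storey, Fletcher–Reeves (FR) and conjugate descent parameters. Its memory term is orthogonal to the residual, as in Cheng [1]; see also [5]. They prove global convergence and compute with $\sigma=10^{-4}$. For related methods, Sun and Liu [10] and Kimiaei, Shabani and Breuß [3] prove linear convergence, and Hamiss, Alshahrani and Syed [2] study convergence without Lipschitz continuity.

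The usual rate analysis replaces the margin by the right side of (1.2). Under an error bound, this allows $O(\sigma^{-2})$ iterations for each halving of the error. Under strong monotonicity it allows $O(\sigma^{-1})$. The same analysis works with the memory term deleted, so it assigns no role to the weights. This suggests a question: *what does a small $\sigma$ really cost, and can the weights of [4] take over its job?*

We answer it near an interior solution where $H$ is $C^2$ and locally strongly monotone, under the conditions on step sizes and weights in Assumptions 2.3 and 2.4. When the margin is small, it approximately obeys the recurrence of Polyak's heavy ball [7], with momentum supplied by the FR weight.

* If the recurrence oscillates, the margin soon crosses zero and the line search takes a shorter step. The rate is then independent of $\sigma$, and $\sigma=0$ is allowed (Theorem 3.1).
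* If it is overdamped, the iterates can stall for order $\log(1/\sigma)$ iterations. For $\sigma=0$ they converge to non-solutions from an open set of starting points (Theorem 3.2).
* If its restoring force vanishes, a stall can last at least $c\sigma^{-1/2}$ iterations (Theorem 3.2).

For a symmetric Jacobian, the error is reduced by a factor $\varepsilon$ within $O(\log(1/\sigma)\log(1/\varepsilon))$ iterations (Corollary 3.1). With the parameters of [4], this order is attained on an explicit class of linear systems (Theorem 3.3).

It is classical in minimization that mere decrease does not ensure convergence [6, Section 3.1], and square-root passage times are familiar from intermittency [8]. We know of no earlier work giving the logarithmic upper bound or the threshold in the weights.

Section 2 recalls the algorithm and defines the index. Section 3 contains the proofs. Sections 4 and 5 give examples and an application.

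**Notation.** The norm is Euclidean, $H_k=H(y_k)$, and $P_{\mathcal A}$ is the projection onto $\mathcal A$. Positive constants $c,C$, and those in $O(\cdot)$, may depend on $H$, $\mathcal A$ and the fixed parameters. They never depend on $\sigma,\varepsilon,k,y_0$ or on the small numbers $\delta,\eta$.

## 2. The hybrid algorithm and its stall index

Put $z_k=H_{k+1}-H_k$, $s_k=\alpha_kd_k$ and $\Pi_k=I-H_kH_k^T/\|H_k\|^2$. The direction of [4] satisfies $H_k^Td_k=-\|H_k\|^2$. Its parameter is therefore

$$\beta_k=\frac{\omega_1H_k^Tz_{k-1}+\omega_2\|H_k\|^2}{\omega_3\|H_{k-1}\|+\omega_4\|H_{k-1}\|^2}, \tag{2.3}$$

and the direction can be written as

$$d_k=-H_k+p_k,\qquad p_0=0,\qquad p_k=\beta_k\Pi_ks_{k-1}\quad(k\ge1). \tag{2.4}$$

The first norm in the denominator of (2.3) is not squared in [4]. We cover both readings, since squaring it amounts to replacing $(\omega_3,\omega_4)$ by $(0,\omega_3+\omega_4)$.

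Write $p_k=\nu_kq_k$, where $\nu_k=\alpha_{k-1}\beta_k$ and $q_k=\Pi_kd_{k-1}$. Since $d_k=-H_{k+1}+z_k+p_k$,

$$q_{k+1}=\Pi_{k+1}(p_k+z_k). \tag{2.5}$$

The *effective FR weight* is

$$b=\begin{cases}0,&\omega_3>0,\\ \omega_2/\omega_4,&\omega_3=0.\end{cases} \tag{2.6}$$

**Algorithm 1** (HYBRIDSCG [4], with zero tolerance and with $\sigma=0$ allowed).

**Input.** A point $y_0\in\mathcal A$, the weights, $t>0$, $\mu\in(0,1)$, $\theta\in(0,2)$ and $\sigma\in[0,1]$. Set $k=0$.

**Step 1.** Stop if $H_k=0$. Otherwise form $d_k$ by (2.4).

**Step 2.** Let $\alpha_k$ be the largest element of $\mathcal G=\{t\mu^i:i\ge0\}$ that *passes*, meaning that its margin is positive and satisfies (1.2).

**Step 3.** Put $\gamma_k=y_k+\alpha_kd_k$, $w_k=H(\gamma_k)$, $\psi_k=-w_k^Td_k$ and

$$y_{k+1}=P_{\mathcal A}[y_k-h_kw_k],\qquad h_k=\frac{\theta\alpha_k\psi_k}{\|w_k\|^2}. \tag{2.7}$$

Increase $k$ and return to Step 1.

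The following assumptions hold throughout.

**Assumption 2.1.** *$H$ is monotone and $L$-Lipschitz on $\mathbf R^n$.*

**Assumption 2.2.** *$H$ vanishes at an interior point $y^*$ of $\mathcal A$ and is $C^2$ near $y^*$. With $J=H'(y^*)$, the matrix $S=(J+J^T)/2$ is positive definite.*

**Assumption 2.3** (nonresonance). *$I-\alpha J$ and $I-\alpha S$ are invertible for every $\alpha\in\mathcal G$.*

**Assumption 2.4.** *The weights are nonnegative, $\omega_3+\omega_4>0$ and $tb<1$. If $\omega_1>0$, then $\omega_2>0$.*

Assumption 2.3 excludes only countably many $t$. Assumption 2.4 holds whenever all four weights are positive.

The *stall set* is the compact, possibly empty, set

$$\Sigma=\{(\alpha,u):\ \alpha\in\mathcal G,\ \|u\|=1,\ \alpha u^TSu=1\}.$$

For $\alpha\in\mathcal G$ and $u\ne0$, define

$$r(\alpha,u)=2\theta\alpha\,\frac{u^T(I-\alpha S)J(I-\alpha J)u}{\|(I-\alpha J)u\|^2},\qquad \Lambda(\alpha,u)=\frac{1+\sqrt{\alpha b}}{1-\sqrt{\alpha b}}\;r(\alpha,u). \tag{2.8}$$

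We call $\Lambda$ the *stall index* and put $\Lambda_*=\min_\Sigma\Lambda$, with $\min\emptyset=\infty$. Writing $\nu=\alpha b$, we also use

$$T(\alpha,u):=1+\nu-(1-\nu)r(\alpha,u)=2\sqrt\nu+(1-\Lambda(\alpha,u))(1-\sqrt\nu)^2. \tag{2.9}$$

Let $e_k=\|y_k-y^*\|$, and fix a sufficiently small radius $\rho>0$ independent of $\sigma$. The worst-case iteration count is

$$N(\sigma,\varepsilon)=\sup_{0<e_0\le\rho}\ \inf\{k:\ e_k\le\varepsilon e_0\},\qquad 0<\varepsilon\le\tfrac12 .$$

## 3. Theoretical results

Put $\Phi_\alpha(y,d)=-H(y+\alpha d)^Td$ and $\psi_k^\alpha=\Phi_\alpha(y_k,d_k)$, so that $\psi_k=\psi_k^{\alpha_k}$. Let $\bar\nu=(1+tb)/2<1$. We always assume $e_0\le\rho$ and consider only indices before termination.

**Lemma 3.1.** *The projection in (2.7) is inactive, and*

$$e_{k+1}^2\le e_k^2-c\|y_{k+1}-y_k\|^2-c\psi_k, \tag{3.10}$$

$$ce_k\le\|H_k\|\le Le_k,\qquad \|d_k\|+\|w_k\|\le C\|H_k\|,\qquad\alpha_k\ge c, \tag{3.11}$$

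$$|\beta_{k+1}-b|\le C\big(e_k+\|z_k\|/\|H_k\|\big). \tag{3.12}$$

*If $\omega_3>0$, then also $\|p_k\|\le Ce_0\|H_k\|$.*

*Proof.* We have $\psi_k^\alpha\ge\|H_k\|^2-L\alpha\|d_k\|^2$. Hence every $\alpha<\|H_k\|^2/((L+1)\|d_k\|^2)$ passes, and Step 2 is well defined. Expanding the square gives

$$\|y_k-h_kw_k-y^*\|^2=e_k^2-\frac{2-\theta}{\theta}h_k^2\|w_k\|^2-2h_kw_k^T(\gamma_k-y^*).$$

The last inner product is nonnegative. So for small $\rho$ the projection is inactive and $e_k$ is nonincreasing.

Choose $R,m_0>0$ such that $H$ is $m_0$-strongly monotone on the closed ball $B(y^*,R)$. This gives the first pair of bounds in (3.11). If $0<\tau\le\alpha_k$, monotonicity gives $H(y_k+\tau d_k)^Td_k\le-\psi_k<0$. Therefore, while $y_k+\tau d_k$ lies in the ball,

$$m_0\tau\|d_k\|^2\le(H(y_k+\tau d_k)-H_k)^Td_k\le\|H_k\|^2 .$$

Since $\|d_k\|\ge\|H_k\|$, we get $\tau\|d_k\|\le\|H_k\|/m_0$. If $\rho(1+L/m_0)<R$, the segment cannot reach the boundary of the ball. Thus $\gamma_k\in B(y^*,R)$ and $\|s_k\|\le\|H_k\|/m_0$.

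As $\|y_{k+1}-y_k\|\le\theta\|s_k\|$, each of $\|w_k\|$, $\|z_k\|$ and $\|H_{k+1}\|$ is at most $C\|H_k\|$. Now (2.3) gives (3.12) and $|\beta_{k+1}|\le C\|H_{k+1}\|/\|H_k\|$. When $\omega_3>0$ it gives the stronger bound $|\beta_{k+1}|\le C\|H_{k+1}\|$. Multiplying by $\|s_k\|$ proves the bounds on $d_{k+1}$ and $p_{k+1}$. The first paragraph then yields $\alpha_k\ge c$.

Finally, $h_kw_k^T(\gamma_k-y^*)\ge m_0L^{-2}h_k\|w_k\|^2\ge c\psi_k$, which proves (3.10). □

Call iteration $k$ *$\eta$-slow* if $\|y_{k+1}-y_k\|\le\eta\|H_k\|$. Call it *$\delta$-stalled* if

$$e_k\le\delta,\qquad\|p_k\|\le\delta\|H_k\|,\qquad\psi_k\le\delta\|H_k\|^2 .$$

The numbers $\eta$ and $\delta$ are always taken sufficiently small. By Taylor's formula, the first two conditions alone imply, for every $a\in\mathcal G$,

$$H(y_k+ad_k)=(I-aJ)H_k+O(\delta\|H_k\|),\qquad \psi_k^a=H_k^T(I-aS)H_k+O(\delta\|H_k\|^2). \tag{3.13}$$

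**Lemma 3.2.** *Let $e_0\le\eta$. In a block of consecutive $\eta$-slow iterations, all but the first $K(\eta)$ are $C\eta$-stalled. The number $K(\eta)$ does not depend on $\sigma$ or on the block.*

*Proof.* For a slow iteration, $\psi_k=\|y_{k+1}-y_k\|\|w_k\|/(\theta\alpha_k)\le C\eta\|H_k\|^2$ and $\|z_k\|\le L\eta\|H_k\|$. By (2.5) and (3.12), the ratios $\pi_k=\|p_k\|/\|H_k\|$ satisfy $\pi_{k+1}\le\bar\nu(\pi_k+L\eta)$. They are bounded by (3.11), so they fall below $C\eta$ after $O(\log(1/\eta))$ steps and stay there for the rest of the block. □

The next lemma contains the cancellation on which the analysis rests.

**Lemma 3.3.** *Let iteration $k$ be $\delta$-stalled. Put $\alpha=\alpha_k$ and $r_k=r(\alpha,H_k)$.*

*(i) There is $(\alpha,u)\in\Sigma$ with $H_k/\|H_k\|=u+O(\delta)$. In particular, $r_k=r(\alpha,u)+O(\delta)$.*

*(ii) We have $\|y_{k+1}-y_k\|+\|z_k\|\le C\psi_k/\|H_k\|$ and $0\le\nu_{k+1}=\alpha b+O(\delta)$. If iteration $k+1$ is also $\delta$-stalled, then $\alpha_{k+1}=\alpha$.*

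*(iii) For $0\le\tau\le1$, we have $\Phi_\alpha(y_k,-H_k+\tau p_k)=\psi_k+O(\|H_k\|\|p_k\|)$ and*

$$\Phi_\alpha(y_{k+1},-H_{k+1}+\tau q_{k+1})=\Phi_\alpha(y_k,-H_k+\tau p_k)-(1-\tau)r_k\psi_k+O(\delta\psi_k). \tag{3.14}$$

*Proof.* Write $g=H_k$ and $v=(I-\alpha S)g$, and drop the index from $w,h,z,\psi$. By (3.13), $v^Tg=O(\delta\|g\|^2)$.

(i) Split $g=g_++g_-$ along the positive and negative spectral subspaces of $I-\alpha S$, and put $A_\pm=|g_\pm^T(I-\alpha S)g_\pm|$. Assumption 2.3 gives $A_++A_-\ge c\|g\|^2$, while $A_+-A_-=O(\delta\|g\|^2)$. Multiplying $g_-$ by $\sqrt{A_+/A_-}=1+O(\delta)$ and normalizing the resulting vector gives $u$.

(ii) By (3.13) and Assumption 2.3, $\|w\|\ge c\|g\|$. Hence $h\le C\psi/\|g\|^2\le C\delta$, which gives the first bound. The estimate of $\nu_{k+1}$ follows from (3.12). The numerator of $\beta_{k+1}$ is at least $(\omega_2-C\delta\omega_1)\|H_{k+1}\|^2$, which is nonnegative by Assumption 2.4.

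If both iterations are stalled, then (i) and $z=O(\delta\|g\|)$ give $\alpha_{k+1}/\alpha=1+O(\delta)$. On the grid $\mathcal G$ this forces equality.

(iii) At all $(y,d)$ within $O(\delta\|g\|)$ of $(y_k,-g)$,

$$\nabla_y\Phi_\alpha=-H'(y+\alpha d)^Td=J^Tg+O(\delta\|g\|),$$

$$\nabla_d\Phi_\alpha=-H(y+\alpha d)-\alpha H'(y+\alpha d)^Td=g-2v+O(\delta\|g\|).$$

The first assertion follows. For the second, note that $z=-hJw+O(\delta h\|g\|)$. Since $H_{k+1}^Tp_k=z^Tp_k$, identity (2.5) gives

$$q_{k+1}-p_k=\Pi_kz+O(\delta h\|g\|).$$

The two arguments of $\Phi_\alpha$ in (3.14) thus differ by $-hw$ in $y$ and by $-z+\tau\Pi_kz+O(\delta h\|g\|)$ in $d$. Integrate the gradient along the segment joining them, and use $h\|g\|^2\le C\psi$. Up to $O(\delta\psi)$, the difference of the values is

$$g^Tz+(g-2v)^T(-z+\tau\Pi_kz)=2v^Tz-2\tau v^T\Pi_kz .$$

Because $v^Tg=O(\delta\|g\|^2)$, this equals $2(1-\tau)v^Tz+O(\delta\psi)$. Finally, (2.7), (2.8) and (3.13) give

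$$2v^Tz=-2hv^TJw+O(\delta\psi)=-r_k\psi+O(\delta\psi).\qquad\square$$

**Lemma 3.4** (heavy-ball recurrence). *Let iterations $k-1$ and $k$ be $\delta$-stalled, with common step $\alpha$, and let $\nu=\alpha b$. Then*

$$\psi_{k+1}^\alpha=\big(T(\alpha,H_k)+O(\delta)\big)\psi_k-\hat\nu_k\psi_{k-1}-E_k, \tag{3.15}$$

*where $0\le\hat\nu_k=\nu+O(\delta)$ and $0\le E_k\le C\|q_k\|^2$.*

*Proof.* Let $f(\tau)=\Phi_\alpha(y_k,-H_k+\tau q_k)$ on $[0,1]$. By (2.5), $q_k=O(\delta\|H_k\|)$. Differentiating twice gives $f''=-2\alpha q_k^TSq_k+O(\delta\|q_k\|^2)$. Hence $-C\|q_k\|^2\le f''\le0$.

We have $f(\nu_k)=\psi_k$. Formula (3.14) at index $k-1$, with $\tau=1$, gives $f(1)=(1+O(\delta))\psi_{k-1}$. At the point $\nu_{k+1}\nu_k\in[0,\nu_k]$, the concave function $f$ lies below its secant through $\nu_k$ and $1$, by an amount $E_k\le C\|q_k\|^2$. That is,

$$f(\nu_{k+1}\nu_k)=\psi_k+\nu'(\psi_k-f(1))-E_k,\qquad 0\le\nu':=\frac{\nu_k(1-\nu_{k+1})}{1-\nu_k}=\nu+O(\delta).$$

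Insert this in (3.14) at index $k$, with $\tau=\nu_{k+1}$, and put $\hat\nu_k=\nu'f(1)/\psi_{k-1}$. □

**Lemma 3.5** (persistence of a stall). *Let $(\alpha,u)\in\Sigma$ satisfy $\Lambda(\alpha,u)<1$. Put $\nu=\alpha b$ and $T=T(\alpha,u)$. Fix $\xi\in(\sqrt\nu,1)$ with $\xi+\nu/\xi<T$, which is possible by (2.9). Let $l\le l'$ and $\Gamma=\|H_l\|$. Suppose that $\alpha$ passes at the indices $l,\dots,l'$ and that*

$$e_l\le\delta,\qquad\|H_l/\Gamma-u\|\le\delta,\qquad\Gamma\|p_l\|\le\delta\psi_l^\alpha,\qquad\sum_{k=l}^{l'}\psi_k^\alpha\le\delta\Gamma^2. \tag{3.16}$$

*Put $x_l=1$ and $x_{k+1}=\psi_{k+1}^\alpha/\psi_k^\alpha$. Then, for $l\le k\le l'$, we have $\alpha_k=\alpha$ and*

$$x_{k+1}=T-\frac{\nu}{x_k}+O(\delta)\ge\xi,\qquad\sum_{j=l}^k\|y_{j+1}-y_j\|\le C\delta\Gamma<\frac{e_l}2. \tag{3.17}$$

*Proof.* We use induction on $k$. We prove in addition that $\|H_k\|\ge\Gamma/2$ and that iteration $k$ is $C_1\delta$-stalled, for a constant $C_1$ fixed below.

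Assume all this for $l\le j<k$. Lemma 3.3(ii) gives

$$\|y_{j+1}-y_j\|+\|z_j\|\le C\psi_j/\Gamma,\qquad0\le\nu_{j+1}\le(\nu+\xi)/2.$$

Hence $\|H_k-H_l\|\le C\delta\Gamma$. By (2.5), the numbers $Q_j=\Gamma\|q_j\|/\psi_j^\alpha$, for $l<j\le k$, satisfy

$$Q_{l+1}\le C,\qquad Q_{j+1}\le\frac{\nu+\xi}{2\xi}Q_j+C.$$

They are bounded because $\nu<\xi$. Thus $\|p_k\|\le\|q_k\|\le C\psi_k^\alpha/\Gamma\le C\delta\Gamma$ if $k>l$, while $\|p_l\|\le\delta^2\Gamma$.

By (3.13), $\psi_k^a=(1-a/\alpha+O(\delta))\Gamma^2$ for $a\in\mathcal G$. All larger steps therefore fail, and $\alpha_k=\alpha$. None of the constants so far depends on $C_1$, provided $C_1\delta$ is small. We may therefore fix $C_1$ so that iteration $k$ is $C_1\delta$-stalled. Lemma 3.3(ii) now gives the second part of (3.17).

If $k>l$, then $E_k\le C\delta\psi_k$ and $\psi_{k-1}\le\psi_k/\xi$, so (3.15) gives the recurrence for $x_{k+1}$. If $k=l$, Lemma 3.3(iii) with $\tau=\nu_{l+1}$ gives $x_{l+1}=T-\nu+O(\delta)$. In both cases $T-\nu/x_k\ge T-\nu/\xi>\xi$, so $x_{k+1}\ge\xi$ for small $\delta$. □

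**Theorem 3.1.** *Suppose Assumptions 2.1–2.4 hold and $\rho$ is small enough.*

*(i) If $\Lambda_*>1$, then $N(\sigma,\varepsilon)\le C\log(1/\varepsilon)$ for all $\sigma\in[0,1]$.*

*(ii) If $\Lambda$ has no zero on $\Sigma$, then $N(\sigma,\varepsilon)\le C\log(2/\sigma)\log(1/\varepsilon)$ for all $\sigma\in(0,1]$.*

*(iii) In every case, $N(\sigma,\varepsilon)\le C\sigma^{-1}\log(1/\varepsilon)$ for all $\sigma\in(0,1]$.*

*Proof.* Part (iii) is the standard estimate. It follows from (3.10) and $\psi_k\ge c\sigma\|H_k\|^2$.

An iteration that is not $\eta$-slow gives $e_{k+1}^2\le(1-c\eta^2)e_k^2$. By Lemma 3.2, with $\rho\le\eta$, it suffices to bound the length of a block of consecutive $\delta$-stalled iterations for one small fixed $\delta$. By Lemma 3.3(ii), such a block has a common step $\alpha$. Put $\nu=\alpha b$.

(i) By (2.9) and Lemma 3.3(i), $T(\alpha,H_k)\le2\sqrt\nu-c_0+O(\delta)$ for a constant $c_0>0$. Let $x_k=\psi_k/\psi_{k-1}>0$. At an interior index of the block, (3.15) gives

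$$x_{k+1}\le2\sqrt\nu-c_0+O(\delta)-\hat\nu_k/x_k .$$

In particular $x_{k+1}\le2$. Moreover, $x_k+\hat\nu_k/x_k\ge2\sqrt{\hat\nu_k}=2\sqrt\nu+O(\sqrt\delta)$, so $x_{k+1}\le x_k-c_0/2$ for small $\delta$. The ratios are positive, so the block has bounded length.

(ii) Here $|r_k|\ge c$ and $r_{k+1}-r_k=O(\delta)$, so $r_k$ has constant sign on the block. Put

$$\phi_k=\Phi_\alpha(y_k,-H_k),\qquad P_k=\|H_k\|\|p_k\|,\qquad X_k=\psi_k+P_k\le2\delta\|H_k\|^2.$$

Lemma 3.3(iii) with $\tau=0$ gives $|\phi_k|\le CX_k$ and $\phi_{k+1}-\phi_k=-(r_k+O(\delta))\psi_k$. Summing, we get $\sum_{k=i}^{j-1}\psi_k\le C(X_i+X_j)$ for any $i<j$ in the block. Also $P_{k+1}\le\bar\nu P_k+C\psi_k$, by (2.5) and Lemma 3.3(ii). Hence, for some $C_2>1$,

$$\sum_{k=i}^jX_k\le C_2(X_i+X_j). \tag{3.18}$$

Since $\|H_{k+1}\|^2-\|H_k\|^2=O(\psi_k)$, this implies

$$\big|\|H_j\|^2-\|H_i\|^2\big|\le C\delta(\|H_i\|^2+\|H_j\|^2).$$

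So all squared residuals in the block are within a factor $2$ of each other.

Suppose the block contains $k_0-M,\dots,k_0+M$, with $M\ge1$, and put $Z_m=\sum_{|k-k_0|\le m}X_k$. By (3.18), $Z_m\le C_2(Z_m-Z_{m-1})$ for $1\le m\le M$. Therefore

$$c\sigma\|H_{k_0}\|^2\le Z_0\le(1-1/C_2)^MZ_M\le8C_2\delta(1-1/C_2)^M\|H_{k_0}\|^2 .$$

This gives $M\le C\log(2/\sigma)$. □

**Remark 3.1.** By (3.11), each iteration uses a bounded number of evaluations of $H$. If $H$ is affine, $\mathcal A=\mathbf R^n$ and $\omega_3=0$, the algorithm is positively homogeneous in $y_0-y^*$. Theorem 3.1 then holds from every starting point.

**Theorem 3.2.** *Suppose Assumptions 2.1–2.4 hold, and let $(\alpha,u)\in\Sigma$.*

*(i) If $\Lambda(\alpha,u)<1$, then $N(\sigma,\frac12)\ge c\log(1/\sigma)$ for all small $\sigma>0$.*

*(ii) If $\Lambda(\alpha,u)=0$, then $N(\sigma,\frac12)\ge c\sigma^{-1/2}$ for all small $\sigma>0$.*

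*(iii) If $0<\Lambda(\alpha,u)<1$ and $\sigma=0$, then every neighbourhood of $y^*$ contains a nonempty open set of starting points from which $\{y_k\}$ converges to a non-solution.*

*Proof.* We first construct starting points. The vector $v=(I-\alpha S)u$ is nonzero and orthogonal to $u$. Moving $u$ in the direction $v$, we find for each small $a>0$ a unit vector $u'=u+O(a)$ with $u'^T(I-\alpha S)u'=3a/2$. Consider the open set

$$W(a,\delta)=\Big\{y:\ 0<\|y-y^*\|<\delta,\ \ \Big\|\frac{H(y)}{\|H(y)\|}-u\Big\|<\delta,\ \ a<\frac{\Phi_\alpha(y,-H(y))}{\|H(y)\|^2}<2a\Big\}.$$

If $a\le c\delta$, it contains $y^*+\tau J^{-1}u'$ for all small $\tau>0$.

Take $\delta\le\rho$, $y_0\in W(a,\delta)$ and $l=0$. The first three conditions in (3.16) hold, the third because $p_0=0$. By (3.11) and $e_k\le e_0$, there is a constant $C_*$ such that $\alpha$ passes whenever $\psi_k^\alpha>C_*\sigma\Gamma^2$. Lemma 3.5 therefore applies inductively, and the error is not halved, as long as

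$$\psi_k^\alpha>C_*\sigma\Gamma^2\qquad\text{and}\qquad\sum_{j\le k}\psi_j^\alpha\le\delta\Gamma^2. \tag{3.19}$$

(i) Fix $\delta$ and take $a=\sqrt\sigma$. By (3.17), $\xi\le x_k\le T+1$. For $k\le c\log(1/\sigma)$, the quantity $\psi_k^\alpha/\Gamma^2$ thus stays in $[\sigma^{3/4},2\sigma^{1/4}]$. So (3.19) persists over this range when $\sigma$ is small.

(ii) Take $\delta=\sqrt\sigma$ and $a=4C_*\sigma$. Now $T=1+\nu$, and (3.17) gives

$$|x_{k+1}-1|\le(\nu/\xi)|x_k-1|+C\sqrt\sigma .$$

Hence $x_k=1+O(\sqrt\sigma)$. For $k\le c\sigma^{-1/2}$ with $c$ small, $\psi_k^\alpha$ stays in $[\psi_0^\alpha/2,2\psi_0^\alpha]$, and (3.19) persists.

(iii) Now $T-\nu<1$. Put $\xi'=(1+T-\nu)/2<1$. For small $\delta$, (3.17) shows that $x_k\le1$ implies $x_{k+1}\le\xi'$. If $2a\le(1-\xi')\delta$, then (3.19) holds for all $k$. By (3.17), the path of the iterates has length less than $e_0/2$. Its limit differs from $y^*$, so by (3.11) it is not a zero of $H$. □

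For symmetric Jacobians the minimum of the index can be computed.

**Corollary 3.1.** *Suppose Assumptions 2.1–2.4 hold and $J$ is symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Let $\lambda(\alpha)$ be the least eigenvalue exceeding $1/\alpha$. Then*

$$\Lambda_*=\min_{\substack{\alpha\in\mathcal G\\ \alpha\lambda_1<1<\alpha\lambda_n}}2\theta\big(\alpha\lambda_1+\alpha\lambda(\alpha)-1\big)\frac{1+\sqrt{\alpha b}}{1-\sqrt{\alpha b}}\;>\;\frac{2\theta\lambda_1}{\lambda_n}. \tag{3.20}$$

*For small $\rho$, we therefore always have $N(\sigma,\varepsilon)\le C\log(2/\sigma)\log(1/\varepsilon)$. The factor $\log(2/\sigma)$ can be deleted if $\Lambda_*>1$, and cannot be deleted if $\Lambda_*<1$.*

*Proof.* The steps occurring in $\Sigma$ are exactly those listed in (3.20). Fix one, and put $B=I-\alpha J$, $b_+=1-\alpha\lambda_1$ and $b_-=1-\alpha\lambda(\alpha)$. Every eigenvalue $x$ of $B$ lies in $(0,b_+]$ or in $(-\infty,b_-]$, so $x(x-b_+)(x-b_-)\le0$. When $u^TBu=0$, this gives $u^TB^3u\le(b_++b_-)u^TB^2u$. Hence

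$$r(\alpha,u)=2\theta\Big(1-\frac{u^TB^3u}{u^TB^2u}\Big)\ge2\theta(1-b_+-b_-).$$

Equality holds for such $u$ in a plane spanned by eigenvectors for $b_+$ and $b_-$. The strict inequality in (3.20) follows from $\alpha\lambda(\alpha)>1$ and $\alpha>1/\lambda_n$. Now apply Theorems 3.1 and 3.2. □

Stalls can also recur indefinitely, so the product of the two logarithms is needed.

**Theorem 3.3.** *Suppose Assumptions 2.1–2.4 hold and $H(y)=J(y-y^*)$ with $J$ symmetric. Let $\omega_3>0$, $\mu\ge\frac12$ and $1\le\theta\le1/\mu$. Suppose $J$ has eigenvalues $\lambda<\lambda'$ with*

$$t\lambda'>1,\qquad t(\lambda+\lambda')<\min\Big\{\frac1\mu,\ 1+\frac1{2\theta}\Big\}.$$

*Then $N(\sigma,\varepsilon)\ge c\log(1/\sigma)\log(1/\varepsilon)$ for all sufficiently small positive $\sigma$ and $\varepsilon$.*

*Proof.* Take $y_0-y^*$ in the plane spanned by eigenvectors for $\lambda$ and $\lambda'$. The iteration preserves this plane. Put

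$$a_1=1-t\lambda,\qquad a_2=t\lambda'-1>0,\qquad D=1-a_1+a_2.$$

Then $0<2\theta D<1$ and $D<\frac12<a_1$. For a residual $g=(g_1,g_2)$, define its *slope* as $\zeta=\sqrt{a_2/a_1}\,|g_2/g_1|$. The four unit vectors $u$ of slope $1$ satisfy $(t,u)\in\Sigma$. As in the proof of Corollary 3.1, they have $\Lambda(t,u)=2\theta D\in(0,1)$.

First suppose that $p_k=0$. A step $\alpha$ then multiplies $g_i$ by $m_i=1-\chi b_i(1-b_i)$. Here $B=I-\alpha J=\operatorname{diag}(b_1,b_2)$ on the plane, and $\chi=\theta g^TBg/\|Bg\|^2$.

*The step $t$, from $0<\zeta<1$.* We have $\chi=\theta(1-\zeta^2)/(a_1+a_2\zeta^2)$ and $m_1<1<m_2$. The identity

$$D(a_1+a_2\zeta^2)-a_1(1-a_1)-\zeta a_2(1+a_2)=a_2(1-\zeta)(a_1-D\zeta)\ge0$$

gives

$$m_1-\zeta m_2=(1-\zeta)\Big[1-\theta(1+\zeta)\frac{a_1(1-a_1)+\zeta a_2(1+a_2)}{a_1+a_2\zeta^2}\Big]\ge(1-\zeta)(1-2\theta D)>0.$$

So the new slope $F(\zeta)=\zeta m_2/m_1$ lies in $(\zeta,1)$. By continuity, the iterates of $F$ tend to $1$ uniformly on compact subsets of $(0,1)$.

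*The step $\mu t$, from $\zeta=1$.* Now $g^TBg=(1-\mu)\|g\|^2$, so $0<\chi\le\theta/(1-\mu)$ by the Cauchy–Schwarz inequality. Since $0<b_2<1-\mu\le\frac12$, we get $m_2>1-\theta\mu\ge0$. Also

$$m_1-m_2=\chi(b_1-b_2)\big(1-\mu t(\lambda+\lambda')\big)>0.$$

The new slope is therefore a number $\zeta_1\in(0,1)$.

*The actual algorithm.* Fix a compact interval $\mathcal I\subset(0,1)$ containing $\zeta_1$ in its interior. Fix $\delta$ and $\xi'$ as in the proof of Theorem 3.2(iii). Choose $M$ so that every unit vector with slope in $F^M(\mathcal I)$ is within $\delta/2$ of one of the four vectors $u$ and has $g^T(I-tJ)g\le(1-\xi')\delta/2$. On unit vectors with slope in $\bigcup_{j=0}^MF^j(\mathcal I)$, this quadratic form has a positive minimum.

By Lemma 3.1, $\|p_k\|\le Ce_0\|H_k\|$. An iteration with a prescribed step is continuous and positively homogeneous in $(H_k,p_k)$ near the points concerned. Hence, for small $e_0$ and $\sigma$, the following cycle starts at any index with slope in $\mathcal I$.

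1. The next $M$ iterations use the step $t$. They reach an index $l$ satisfying the first three conditions of (3.16), with $c\le\psi_l^t/\|H_l\|^2\le(1-\xi')\delta$.
2. By Lemma 3.5, while $t$ passes, its margin shrinks by factors in $[\xi,\xi']$ and the residual stays within $O(\delta\|H_l\|)$ of $H_l$. So $t$ fails after finitely many iterations, but not before $c\log(1/\sigma)$ of them.
3. At the first failure, $0<\psi_k^t\le C\sigma\|H_k\|^2$. By (3.13) the slope is $1+O(\sigma+e_0)$. The step $\mu t$ then passes and returns the slope to $\mathcal I$.

Each cycle multiplies $\|H_k\|$ by at least a fixed constant $c_1\in(0,1)$. Starting with slope in $\mathcal I$, the error after $j$ cycles is at least $c\,c_1^je_0$. The error is nonincreasing, so the theorem follows. □

## 4. Examples

We take $t=1$, $\mu=0.8$ and $\theta=1.2$, as in [4, Section 4]. All statements below are consequences of Section 3.

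**Example 4.1.** Let all four weights equal $1$, so that $b=0$. Suppose Assumptions 2.1–2.3 hold and $J$ is symmetric, with condition number $\kappa$.

If $\kappa\le2.4$, then (3.20) gives $\Lambda_*>1$. If $\kappa\ge7.5$ and $\lambda_n>1$, take the least $\alpha\in\mathcal G$ with $\alpha\lambda_n>1$. Then $\alpha\lambda_n<1.25$, so

$$\Lambda_*<2.4\big(1.25(1+1/7.5)-1\big)=1.$$

Thus $\sigma$ is locally dispensable in the first case and indispensable in the second.

**Example 4.2.** Let $H(y)=\operatorname{diag}(0.1,1.1)\,y$ on $\mathcal A=\mathbf R^2$. Only $\alpha=1$ occurs in $\Sigma$, and $r=0.48$ there. Table 1 compares the two readings of (2.3).

**Table 1.** Effect of squaring the first norm in the denominator of (2.3).

| $(\omega_1,\omega_2,\omega_3,\omega_4)$ | $\Lambda_*$ | $N(\sigma,\varepsilon)$ | Behaviour at $\sigma=0$ |
|---|---|---|---|
| $(1,1,1,1)$, as printed in [4] | $0.48$ | $\Theta(\log\frac1\sigma\log\frac1\varepsilon)$ | fails on an open set |
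| $(1,1,0,2)$, the squared reading | $0.48(3+2\sqrt2)\approx2.80$ | $O(\log\frac1\varepsilon)$ | converges linearly from every point |

For $\omega_3=0$ and $0<\omega_2<\omega_4$, the transition occurs at $\omega_2/\omega_4=(13/37)^2$, whatever the value of $\omega_1$.

**Example 4.3.** Let $H(y)=Jy$ on $\mathcal A=\mathbf R^4$, where

$$J=\operatorname{diag}(\tfrac12,2)\oplus\begin{pmatrix}2&-2\\2&2\end{pmatrix}.$$

For $\alpha=1$, the stall directions satisfy $u_1^2=2(u_2^2+u_3^2+u_4^2)$. On them,

$$u^T(I-S)J(I-J)u=\tfrac94u_2^2-\tfrac74(u_3^2+u_4^2).$$

This changes sign along a path in $\Sigma$, so $\Lambda$ has a zero. Hence $N(\sigma,\frac12)\ge c\sigma^{-1/2}$ for all weights satisfying Assumption 2.4. The quadric is nondegenerate, so the sign change survives small perturbations of $J$. The polynomial regime therefore occurs on an open set of matrices.

## 5. Application in image restoration

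Consider deblurring with Tikhonov regularization. The nonsmooth $\ell_1$ model of [4] is outside our assumptions. For a blur matrix $K$, data $f$ and a parameter $\lambda>0$, the equation is

$$H(y)=K^T(Ky-f)+\lambda y=0,\qquad\mathcal A=\mathbf R^n .$$

Let $s^2$ be the least eigenvalue of $K^TK$. Assume that $\|K\|=1$, that $2\lambda+s^2<\frac14$, and that $1-\lambda$ is not an eigenvalue of $K^TK$. Keep $t,\mu,\theta$ as in Section 4.

The extreme eigenvalues of $J$ are $\lambda+s^2$ and $1+\lambda$, and they satisfy the hypotheses of Theorem 3.3. So whenever all four weights are positive, the local worst-case count is $\Theta(\log(1/\sigma)\log(1/\varepsilon))$.

Only $\alpha=1$ occurs in $\Sigma$, and $r>2.4\lambda$ there by Corollary 3.1. Choose instead $\omega_3=0$ and

$$\Big(\frac{1-2.4\lambda}{1+2.4\lambda}\Big)^2\le\frac{\omega_2}{\omega_4}<1 .$$

Then $\Lambda_*>1$. By Remark 3.1, convergence is linear from every starting point, uniformly in $\sigma\in[0,1]$. This choice requires only the regularization parameter. The constants depend on the weights, so it need not be faster at a particular fixed $\sigma$.

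## 6. Conclusions

Under Assumptions 2.1–2.4, the stall index distinguishes bounded, logarithmic and polynomial local costs of a small line search constant. The FR weight can remove the logarithmic cost. Neither the PRP weight nor, when $\omega_3>0$, any of the other weights changes the index.

Two cases remain open. When $\Lambda_*=1$, we have only the logarithmic upper bound. When $\Lambda$ has a zero, the cost lies between the orders $\sigma^{-1/2}$ and $\sigma^{-1}$, and we have not determined its exact exponent.
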